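# A sharp integrability threshold for oracle confidence bands in homoscedastic additive regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Choi (2026) showed that a component of an additive model admits the Gumbel-calibrated confidence band of an oracle who knows the other components. They assume a smooth covariate density bounded away from zero and infinity. We determine how far this condition can be weakened on the $L^q$ scale. Suppose that the marginal densities are regular, the nuisance components are stably identified, and the maximal correlation between the target covariate and additive functions of the others is at most $\rho<1$. Suppose also that the bivariate densities involving the target covariate lie in $L^q$, $1<q\le2$. For homoscedastic errors with more than four bounded conditional moments, a series-based version of their estimator has the oracle Gumbel limit under every such design if and only if $q\ge1+\rho^2$. The same threshold constrains all methods. With Gaussian errors, uniform marginals and components of integer smoothness $s\ge2$, the minimax band width is asymptotically the oracle width multiplied by $\max\{1,(2-q)/(1-\rho^2)\}^{s/(2s+1)}$. One fixed design attains this factor, although pointwise oracle inference remains valid under it at every point of the interval.

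**Keywords:** additive models, simultaneous confidence band, oracle property, maximal correlation, exact minimax constant

## 1 Introduction

A main attraction of additive regression is that one component can often be estimated as well as if the others were known. Stone (1985) established this oracle property for rates of convergence. Mammen, Linton and Nielsen (1999) obtained it for the pointwise distribution of smooth backfitting (SBF), and Horowitz, Klemelä and Mammen (2006) for sharp minimax constants in $L^2$.

Simultaneous inference needs a uniform version of the property. Song and Yang (2010) constructed oracle bands by a two-step method, and Gregory, Mammen and Wahl (2021) gave estimators that are uniformly close to oracle smoothers. Kim and Choi (2026) combined local linear SBF with the bias reduction of Cheng et al. (2018) and derived the oracle Gumbel limit at the usual optimal bandwidth. Bai et al. (2026) treated differences of components. These results assume bounded joint or bivariate covariate densities. This excludes even the Gaussian copula that Kim and Choi use in their simulations.

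More is known for integrated loss. The closest work is Wahl (2014). He showed that a bound $\rho$ on the maximal correlation limits the inflation of the variance term to $(1-\rho^2)^{-1}$, and that the inflation disappears under a Hilbert–Schmidt condition. With regular marginals, square integrability of the bivariate densities is the classical condition of this kind (Breiman and Friedman, 1985). Ferrere, Gamboa and Loubes (2026) study minimax rates under unknown dependent designs. To our knowledge, the integrability needed for oracle *bands* has not been determined.

In this paper, we show that for homoscedastic errors the critical exponent is
$$q=1+\rho^2 .$$
It is strictly below the Hilbert–Schmidt exponent. Under regular marginals, stable nuisance components, and moment and smoothness conditions, we prove three results.

1. If the bivariate densities lie in $L^{1+\rho^2}$, the band of Kim and Choi is valid when centered at a series-based version of their estimator. These densities need not be continuous, bounded or positive. For heteroscedastic errors, an explicit exponent below two suffices.
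2. For each $1<q<1+\rho^2$, there is a fixed design in $L^q$ under which the coverage of this band tends to zero. The estimator nevertheless has the oracle normal limit at every point of the interval.
3. No other method recovers the oracle accuracy below the threshold. For Gaussian errors and uniform marginals, we find the minimax width over the design class, including its constant.

The threshold comes from a count. At bandwidth $h$, dependence can multiply the variance in a window by at most $(1-\rho^2)^{-1}$. This raises the probability that the error leaves the band in that window from order $h$ to order $h^{1-\rho^2}$. An $L^q$ density allows about $h^{q-2}$ such windows, and the product $h^{q-1-\rho^2}$ decides the outcome.

Section 2 defines the estimator and gives a Gaussian approximation. Section 3 contains the Gumbel limit, and Section 4 the example and the minimax theorem. Section 5 concludes. All proofs are in the Supplementary Material.

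## 2 Bias reduction under unbounded design densities

### 2.1 Series-based estimation

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X$ has a density $p$ on $[0,1]^d$, $d\ge2$ is fixed, and
$$Y=m_0+\sum_{j=1}^dm_j(X_j)+\varepsilon,\qquad \mathbb E(\varepsilon\mid\mathbf X)=0,\quad \mathbb Em_j(X_j)=0. \tag{2.1}$$
The target is $m_1$ on a closed interval $I$ of positive length, contained in an open interval $J\subset(0,1)$. Write $\|f\|_I=\sup_I|f|$. Let $p_j$ and $p_{1j}$ be the densities of $X_j$ and $(X_1,X_j)$, and put $\sigma^2(\mathbf x)=\mathbb E(\varepsilon^2\mid\mathbf X=\mathbf x)$ and $\sigma_1^2(x)=\mathbb E(\varepsilon^2\mid X_1=x)$.

Fix $\rho\in(0,1)$, $q\in(1,2]$, $C_0\ge2$, $L>0$ and an integer $s\ge2$. We use the following assumptions.

- **(C1)** $C_0^{-1}\le p_j\le C_0$ on $[0,1]$ for all $j$, and $p_1$ is $C_0$-Lipschitz on $J$.
- **(C2)** For all square-integrable $f,g_2,\dots,g_d$, with $g=\sum_{j\ge2}g_j(X_j)$,
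$$\operatorname{Cov}\{f(X_1),g\}^2\le\rho^2\operatorname{Var}f(X_1)\operatorname{Var}g,\qquad \sum_{j\ge2}\operatorname{Var}g_j(X_j)\le C_0\operatorname{Var}g .$$
- **(C3)** $\int_J\int_0^1p_{1j}(x,y)^q\,dy\,dx\le C_0$ for $j\ge2$.
- **(C4)** $\sigma$ is bounded away from zero, $\sigma_1$ is Lipschitz on $J$, and $\mathbb E(|\varepsilon|^a\mid\mathbf X)$ is bounded for some $a>4$.
- **(C5)** For $1\le j\le d$, $\|m_j\|_\infty\le L$ and $m_j^{(s-1)}$ is $L$-Lipschitz.

The second inequality in (C2) is automatic when $d=2$. Condition (B1) of Kim and Choi implies (C1)–(C3) with $q=2$ and some $\rho$ and $C_0$. Their (B4) is (C5) with $s=3$. Given (B1), their (B2) yields (C4), except that our moment bound is conditional on $\mathbf X$.

Let $\mathcal S$ be the space of piecewise polynomials of degree less than $s$ on $M=\lceil n^{1/2}\rceil$ equal subintervals of $[0,1]$. Let $(\hat f_1,\dots,\hat f_d)\in\mathcal S^d$ minimize $\sum_i\{Y_i-\sum_jf_j(X_{ij})\}^2$ subject to $\sum_if_1(X_{i1})=0$. For a compactly supported Lipschitz kernel $K$ with $\int K=1$, put $K_h=h^{-1}K(\cdot/h)$ and
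$$\hat m_1(x;h)=\int_0^1K_h(u-x)\hat f_1(u)\,du. \tag{2.2}$$
Resmoothing an undersmoothed fit follows Horowitz et al. (2006), Wahl (2014) and Gregory et al. (2021).

### 2.2 Bias reduction

We correct (2.2) as in Cheng et al. (2018) and Kim and Choi (2026). Let the auxiliary bandwidths $b_\ell$ be finitely many, and at least two, distinct fixed multiples of a bandwidth $b$. The least squares slope of $\hat m_1(x;b_\ell)$ on $b_\ell^2$ is $\sum_\ell w_\ell\hat m_1(x;b_\ell)$, where
$$\sum_\ell w_\ell=0,\qquad\sum_\ell w_\ell b_\ell^2=1,\qquad w_\ell=O(b^{-2}). \tag{2.3}$$
Define
$$\hat m_1^{\rm BR}(x)=\hat m_1(x;h)-h^2\sum_\ell w_\ell\,\hat m_1(x;b_\ell).$$
Only (2.3) is used, so the weighted least squares version is covered too. We keep the bandwidth range of Kim and Choi.

- **(C6)** $K$ is symmetric, $h\asymp n^{-c_h}$ and $b\asymp n^{-c_h+\epsilon}$, where $0<\epsilon<1/5$ and $(1+2\epsilon)/7<c_h<1/2$.

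### 2.3 Gaussian approximation

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(p)$. Let $P_1$ and $P_2$ be the orthogonal projections onto
$$\mathcal V_1=\{f(x_1):f\in\mathcal S,\ \mathbb Ef(X_1)=0\},\qquad\mathcal V_2=\Big\{\sum_{j\ge2}g_j(x_j):g_j\in\mathcal S\Big\}.$$
By (C2), $T=P_1P_2P_1$ satisfies $0\le T\le\rho^2$. Put $Q=(1-P_2)(1-T)^{-1}P_1$. With $\nu_0=\int K^2$ and $x\in I$, define
$$e_x(x_1)=\frac{K\{(x_1-x)/h\}}{\{\nu_0h\,\sigma_1^2(x_1)p_1(x_1)\}^{1/2}},\qquad \tau_n(x)=\Big\{\frac{nh\,p_1(x)}{\nu_0\sigma_1^2(x)}\Big\}^{1/2}.$$
For an isonormal Gaussian process $\mathbb W$ on $L^2(p)$, set
$$G(x)=\mathbb W(\sigma e_x),\qquad Z(x)=\mathbb W(\sigma Qe_x).$$
Thus $G$ is the stationary process of the oracle problem, with covariance $\nu_0^{-1}\int K(u)K\{u+(x-x')/h\}\,du$.

Let $\mathcal K$ be either $K_h$ or $K_h-h^2\sum_\ell w_\ell K_{b_\ell}$, and define the normalized stochastic error
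$$U(x)=\tau_n(x)\int_0^1\mathcal K(u-x)\{\hat f_1(u)-m_1(u)\}\,du .$$

**Proposition 2.1.** *Assume (C1), (C2), (C4), (C5) and $n^{-1/2+c_0}\le h\le n^{-c_0}$ for some $c_0>0$. For the second choice of $\mathcal K$, assume also (C6). Then there is $c>0$ such that, uniformly in $t$,*
$$\mathbb P(\|Z\|_I\le t-n^{-c})-o(1)\le\mathbb P(\|U\|_I\le t)\le\mathbb P(\|Z\|_I\le t+n^{-c})+o(1).$$
*The same holds with $Z(x)$ and $U(x)$ in place of the suprema, for any fixed $x\in I$. The bounds are uniform over models that satisfy the assumptions with the same constants.*

## 3 Simultaneous inference above the threshold

### 3.1 The Gumbel limit

Let $\lambda_K=\nu_0^{-1}\int(K')^2$ and
$$A_n=\{2\log(|I|/h)\}^{1/2},\quad B_n=A_n+\frac{\log\{\lambda_K/(4\pi^2)\}}{2A_n},\quad\Delta_n=\|\tau_n(\hat m_1^{\rm BR}-m_1)\|_I .$$
Put $\kappa=\sup\sigma^2/\inf_J\sigma_1^2\ge1$. For homoscedastic errors, $\kappa=1$.

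**Theorem 3.1.** *Consider a fixed model satisfying (C1)–(C6) with $s=3$ and*
$$q\ge2-\frac{1-\rho^2}{\kappa}. \tag{3.1}$$
*Then, for every $u\in\mathbb R$,*
$$\mathbb P\{A_n(\Delta_n-B_n)\le u\}\to\exp(-2e^{-u}).$$
*For homoscedastic errors, (3.1) reads $q\ge1+\rho^2$.*

Equality is allowed in (3.1), and $q=2$ always suffices. For example, the bivariate Gaussian copula with correlation $0.5$ has $\rho=0.5$ and $\int p^2=4/3$.

### 3.2 Feasible bands

With the residuals $\hat\varepsilon_i=Y_i-\sum_j\hat f_j(X_{ij})$, put
$$\hat p_1(x)=\frac1n\sum_iK_h(X_{i1}-x),\qquad\hat\sigma_1^2(x)=\frac1{n\hat p_1(x)}\sum_iK_h(X_{i1}-x)\hat\varepsilon_i^2 .$$
For $\alpha\in(0,1)$, let $C_\alpha=-\log\{-\tfrac12\log(1-\alpha)\}$.

**Corollary 3.2.** *Under the conditions of Theorem 3.1, the band*
$$\hat m_1^{\rm BR}(x)\pm\Big(B_n+\frac{C_\alpha}{A_n}\Big)\Big\{\frac{\nu_0\hat\sigma_1^2(x)}{nh\,\hat p_1(x)}\Big\}^{1/2} \tag{3.2}$$
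*contains $m_1(x)$ for all $x\in I$ with probability tending to $1-\alpha$.*

The band has the form proposed by Kim and Choi. Computing it requires neither $\rho$ nor $q$.

## 4 Limits of simultaneous inference

In this section the errors are homoscedastic, and
$$\Lambda=\max\Big\{1,\frac{2-q}{1-\rho^2}\Big\}.$$
Thus $\Lambda>1$ exactly when $q<1+\rho^2$. Let $\mathcal P$ be the class of densities with uniform marginals that satisfy (C2) and (C3).

### 4.1 A least favorable design

Fix an interior point $x_0$ of $I$. For $k\ge k_0$, let $D_k$ be the interval that starts at $x_0+1/k$ and consists of $\lfloor k^{-2}2^{k(2-q)}\rfloor$ consecutive intervals of length $2^{-k}$. Choose $k_0\ge2$ so large that the $D_k$ are disjoint, lie in $I$, and have total length at most $1/2$. The short intervals and $E_0=[0,1]\setminus\bigcup_kD_k$ form a partition $\mathcal E$ of $[0,1]$. Define
$$p^*(\mathbf x)=1-\rho+\rho\sum_{E\in\mathcal E}\frac{\mathbb 1_E(x_1)\mathbb 1_E(x_2)}{|E|}. \tag{4.1}$$
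With probability $\rho$, $X_2$ is drawn from the atom of $\mathcal E$ that contains $X_1$. Otherwise it is drawn independently. Any further covariates are independent and uniform.

The marginals are uniform and $p^*\ge1-\rho$. If $S$ denotes averaging over the atoms, then
$$\mathbb E\{f(X_1)\mid X_2,\dots,X_d\}=(1-\rho)\int f+\rho\,Sf(X_2), \tag{4.2}$$
which gives (C2). By convexity,
$$\int(p^*)^q\le1-\rho+\rho\sum_E|E|^{2-q}\le1+\sum_{k\ge k_0}k^{-2}\le2 .$$
Hence $p^*\in\mathcal P$.

**Theorem 4.1.** *Let $1<q<2$ and $p=p^*$. Assume (C4)–(C6) with $s=3$ and constant $\sigma$. Then:*

*(i) for every fixed $x\in I$, $\tau_n(x)\{\hat m_1^{\rm BR}(x)-m_1(x)\}\to N(0,1)$ in distribution;*

*(ii) $\Delta_n/A_n\to\Lambda^{1/2}$ in probability.*

*In particular, if $q<1+\rho^2$, the coverage of (3.2) tends to zero.*

**Remark 1.** The proof shows that $\sup_I\operatorname{Var}Z\to(1-\rho^2)^{-1}$ for every $q<2$, whereas $\operatorname{Var}G=1$. For $1+\rho^2\le q<2$, the Gumbel limit therefore holds although $Z$ is not uniformly close to the oracle process. This is why the proof of Theorem 3.1 does not proceed through a uniformly negligible remainder.

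### 4.2 The exact minimax width

Theorem 4.1 concerns one estimator. We now allow all estimators. Put
$$\omega_s=\sup\{\phi(0):\phi\text{ has compact support},\ \|\phi\|_{L^2(\mathbb R)}\le1,\ \|\phi^{(s)}\|_\infty\le1\},$$
$$\psi_n=\omega_s\,L^{1/(2s+1)}\Big\{\frac{2\sigma^2\log n}{(2s+1)n}\Big\}^{s/(2s+1)}.$$
The sequence $\psi_n$ is the exact univariate minimax error in the supremum norm (Korostelev, 1993; Donoho, 1994). It is the benchmark for an oracle who knows $m_2,\dots,m_d$.

**Theorem 4.2.** *Let $\varepsilon\sim N(0,\sigma^2)$ be independent of $\mathbf X$, let $s\ge2$ be an integer, and let $m$ range over the models (2.1) satisfying (C5). Fix $\eta\in(0,1)$.*

*(i) There are a kernel and a bandwidth, depending on $(s,L,\sigma,\Lambda,\eta)$ but not on $p$, such that*
$$\sup_{p\in\mathcal P}\sup_m\mathbb P_{p,m}\big\{\|\hat m_1(\cdot;h)-m_1\|_I>(1+\eta)\Lambda^{s/(2s+1)}\psi_n\big\}\to0 .$$

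*(ii) For every sequence of estimators $\tilde m_1$, which may use knowledge of $p^*$ and $\sigma$,*
$$\inf_m\mathbb P_{p^*,m}\big\{\|\tilde m_1-m_1\|_I\le(1-\eta)\Lambda^{s/(2s+1)}\psi_n\big\}\to0 .$$

Part (i) provides a band, and part (ii) applies to the midpoint of any band. Hence, at every confidence level in $(0,1)$, the smallest deterministic half-width of a uniformly valid band is
$$\{1+o(1)\}\,\Lambda^{s/(2s+1)}\psi_n .$$
For example, with $s=3$, $\rho=0.9$ and $q=1.2$, the best band is about $1.85$ times as wide as the oracle's.

The two regimes of Wahl (2014) correspond to the ends of this formula: $\Lambda\to(1-\rho^2)^{-1}$ as $q\downarrow1$, and $\Lambda=1$ at $q=2$. For uniform loss, Theorem 4.2 gives the whole transition with matching lower bounds.

**Remark 2.** The discontinuities of $p^*$ are not the cause of the loss. If $q<q'<1+\rho^2$, there is a design in $\mathcal P$ whose density $p_{12}$ is at least $1-\rho$ and infinitely differentiable except at one point, and for which part (ii) holds with $\Lambda$ replaced by $(2-q')/(1-\rho^2)>1$. See Section S.2.4.

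## 5 Conclusion

With regular marginals and homoscedastic errors, the design condition of Kim and Choi can be replaced by (C2) and $L^{1+\rho^2}$ integrability, provided a series fit is used in the first step. No smaller exponent suffices. For Gaussian errors and uniform marginals, the cost of a smaller exponent is exactly the factor $\Lambda^{s/(2s+1)}$.

Two questions remain open. Our positive results concern the estimator (2.2), and we have not found the threshold for the SBF estimator itself, although Theorem 4.2(ii) applies to it. For heteroscedastic errors, we have shown only that (3.1) is sufficient.

---

# SUPPLEMENTARY MATERIAL

**Organization.** Section S.1 derives the main results from three lemmas. Section S.2 proves these lemmas and Remark 2. The positive constants $c$ and $C$ may change between occurrences, and $n$ is always sufficiently large.

## S.1 Proofs of the main results

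### S.1.1 Proof of Proposition 2.1

The argument adapts the standard treatment of series estimators (Belloni et al., 2015).

**Step 1: geometry.** By (C2), the sum $\mathcal V=\mathcal V_1+\mathcal V_2$ is direct. For $e\in L^2(p)$ we have $Qe\in\mathcal V$, $P_2Qe=0$ and $P_1Qe=P_1e$. Therefore, for $f\in\mathcal V_1$ and $g\in\mathcal V_2$,
$$\langle Qe,f+g\rangle=\langle e,f\rangle,\qquad\langle Qe,Qe'\rangle=\langle e,(1-T)^{-1}P_1e'\rangle. \tag{S.1}$$
It follows that
$$\|P_1e\|^2\le\|Qe\|^2\le\frac{\|e\|^2}{1-\rho^2},\qquad\|Qe-P_1e\|^2=\langle e,T(1-T)^{-1}e\rangle\le\frac{\|P_2P_1e\|^2}{1-\rho^2}. \tag{S.2}$$
The function $e_x$ has norm of order one and mean $O(h^{1/2})$. Its support has length $O(h)$ and its Lipschitz constant is $O(h^{-3/2})$. Approximating it by a centered step function gives
$$\sup_{x\in I}\|e_x-P_1e_x\|\le C\{h^{1/2}+(Mh)^{-1}\}\le n^{-c}. \tag{S.3}$$

**Step 2: Gram matrices.** Write $F\in\mathcal V$ as $f_0+\sum_jf_j$, with $f_0$ constant and the other $f_j$ centered. By (C2), $\|F\|^2\ge c(f_0^2+\sum_j\|f_j\|^2)$. By (C1), $\|f_j\|_\infty^2\le CM\|f_j\|^2$. Hence the vector $\Psi$ of an orthonormal basis of $\mathcal V$ satisfies $|\Psi|^2\le CM$. Put $\Psi_i=\Psi(\mathbf X_i)$ and
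$$\hat\Sigma=\frac1n\sum_i\Psi_i\Psi_i^\top,\qquad\hat\Omega=\frac1n\sum_i\sigma^2(\mathbf X_i)\Psi_i\Psi_i^\top,\qquad\Omega=\mathbb E\hat\Omega .$$
The eigenvalues of $\Omega$ lie in $[c,C]$.

For i.i.d. vectors $z_i\in\mathbb R^D$ with $\mathbb Ez_iz_i^\top=1$ and $|z_i|^2\le\Xi$, the matrix Chernoff inequality (Tropp, 2012) gives
$$\mathbb P\Big(\Big\|\frac1n\sum_iz_iz_i^\top-1\Big\|_{\rm op}>\delta\Big)\le2De^{-n\delta^2/(3\Xi)},\qquad 0<\delta<1.$$
Thus, with probability tending to one, $\|\hat\Sigma-1\|_{\rm op}+\|\hat\Omega-\Omega\|_{\rm op}\le Cn^{-1/5}$. We work on this event, on which $\hat f_1$ is unique.

**Step 3: linear representation.** Let $\mu_n\in\mathcal V_1$ represent the functional $f\mapsto n^{-1}\sum_if(X_{i1})$ on $\mathcal V_1$. Then $\|\mu_n\|\le2$. Define
$$\hat e_x=n^{-1/2}\tau_n(x)\{\mathcal K(\cdot-x)/p_1-\mu_n\}.$$
The Lipschitz conditions and (2.3) give $\|\hat e_x-e_x\|\le C\{h^{1/2}+(h/b)^{5/2}\}\le n^{-c}$. The term in $b$ is absent when $\mathcal K=K_h$. Let $\mathbf r_x$ and $\hat{\mathbf r}_x$ be the coefficient vectors of $Qe_x$ and $Q\hat e_x$.

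If the least squares fit is $f+g$ with $f\in\mathcal V_1$ and $g\in\mathcal V_2$, then $\hat f_1=f-\langle\mu_n,f\rangle$. Since $\int\mathcal K=1$, (S.1) yields
$$\tau_n(x)\int\mathcal K(u-x)\hat f_1(u)\,du=n^{-1/2}\sum_iW_i(x)Y_i,\qquad W_i(x)=\hat{\mathbf r}_x^\top\hat\Sigma^{-1}\Psi_i .$$
By (S.2) and (S.3),
$$c\le\frac1n\sum_iW_i(x)^2\le C,\qquad|W_i(x)|\le CM^{1/2}. \tag{S.4}$$

Choose $m_j^\circ\in\mathcal S$ with $\|m_j-m_j^\circ\|_\infty\le CM^{-s}\le C/n$. The responses $m_0+\sum_jm_j^\circ(X_{ij})$ are fitted exactly, with first component
$$m_1^\circ-\frac1n\sum_im_1^\circ(X_{i1})=m_1+O_p(n^{-1/2})$$
uniformly. This contributes $O_p(h^{1/2})$ to $U$. By (S.4), the approximation errors contribute $O(n^{-1/2})$. Hence
$$\|U-U_0\|_I=O_p(n^{-c}),\qquad U_0(x)=n^{-1/2}\sum_iW_i(x)\varepsilon_i .$$

**Step 4: normal approximation.** Let $\xi$ be an independent standard normal vector. Realize $Z$ as $Z(x)=\xi^\top\Omega^{1/2}\mathbf r_x$, and put $\hat Z(x)=\xi^\top\hat\Omega^{1/2}\hat\Sigma^{-1}\hat{\mathbf r}_x$. Given the design, $\hat Z$ and $U_0$ have the same covariance.

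The maps $x\mapsto\mathbf r_x$ and $x\mapsto\hat{\mathbf r}_x$ are $C/h$-Lipschitz. Also, $|\xi|$ and $|n^{-1/2}\sum_i\Psi_i\varepsilon_i|$ are $O_p(M^{1/2})$. Replacing $I$ by a grid of mesh $n^{-2}$ therefore changes each supremum by $O_p(n^{-1})$. Since $\|\hat\Omega^{1/2}-\Omega^{1/2}\|_{\rm op}\le\|\hat\Omega-\Omega\|_{\rm op}^{1/2}$, the conditional standard deviation of $\hat Z(x)-Z(x)$ is at most $n^{-c}$. Its maximum absolute value over the grid is thus $O_p(n^{-c}\sqrt{\log n})$.

It remains to compare $U_0$ and $\hat Z$ on the grid. We use Proposition 2.1 of Chernozhukov et al. (2017). It concerns independent centered vectors $z_i\in\mathbb R^D$ and a number $H\ge1$ such that, for all $l$, all $i$ and $k=1,2$,
$$\frac1n\sum_i\mathbb Ez_{il}^2\ge c,\qquad\frac1n\sum_i\mathbb E|z_{il}|^{2+k}\le H^k,\qquad\mathbb E\max_l|z_{il}/H|^a\le2 .$$
It bounds the error of the Gaussian approximation to $n^{-1/2}\sum_iz_i$, uniformly over rectangles, by
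$$C\{H^2\log^7(Dn)/n\}^{1/6}+C\{H^2\log^3(Dn)/n^{1-2/a}\}^{1/3}.$$
By (S.4) and (C4), this applies conditionally on the design, with $H=CM^{1/2}$ and $D=O(n^2)$. The bound tends to zero because $a>4$. Decreasing $c$ gives both assertions. All constants depend only on those in the assumptions. ∎

### S.1.2 Proof of Theorem 3.1

Divide $I$ into equal cells $I_l$ with length between $h/2$ and $h$. Put
$$v_l=\sup_{x\in I_l}\|Qe_x-P_1e_x\|^2,\qquad\Gamma=\frac\kappa{1-\rho^2}.$$
The next two lemmas assume (C1)–(C4) and the bandwidth range of Proposition 2.1. The first limits the total excess variance, and the second bounds its effect on the supremum.

**Lemma S.1.** *We have $\sum_lv_l\le Ch^{q-2}$. If $q<2$ and the design is fixed, then $\sum_lv_l=o(h^{q-2})$.*

**Lemma S.2.** *Fix $\lambda\ge1$. Let $t_n>0$ satisfy $t_n^2=2\lambda\log(1/h)+O(1)$, and put $\delta_n=(\log n)^{-3/4}$. Then, uniformly over models with the same constants,*
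$$\mathbb P(\|G\|_I>t_n+\delta_n)-o(1)\le\mathbb P(\|Z\|_I>t_n)\le\mathbb P(\|G\|_I>t_n-\delta_n)+Ch^{\lambda/\Gamma}\sum_lv_l+o(1).$$
*If $\lambda>1$, then $\mathbb P(\|G\|_I>t_n-\delta_n)\to0$.*

*Proof of Theorem 3.1.* Since $\Gamma>1$, we may decrease $q$ to $2-1/\Gamma\in(1,2)$. For any bandwidth $g\to0$, uniformly on $I$,
$$\int K_g(u-x)m_1(u)\,du=m_1(x)+\frac{g^2}2m_1''(x)\int u^2K(u)\,du+O(g^3).$$
By (2.3), the smoothing bias after correction is $O(h^2b)$. Condition (C6) gives $(nh)^{1/2}h^2b\le n^{-c}$, so $\Delta_n=\|U\|_I+O(n^{-c})$.

After rescaling time by $h$, the covariance of $G$ has compact support and equals $1-\lambda_Kt^2/2+o(t^2)$ near zero. For such a process, the limit theorem of Bickel and Rosenblatt (1973, Appendix) gives
$$\mathbb P\{A_n(\|G\|_I-B_n)\le u\}\to\exp(-2e^{-u}).$$
Apply Lemma S.2 with $\lambda=1$ and $t_n=B_n+u/A_n+O(n^{-c})$. By Lemma S.1,
$$h^{1/\Gamma}\sum_lv_l=o(h^{1/\Gamma+q-2})=o(1).$$
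Since $A_n\delta_n\to0$ and the limit law is continuous, $\mathbb P(\|Z\|_I\le t_n)\to\exp(-2e^{-u})$. Proposition 2.1 transfers this limit to $\Delta_n$. ∎

For later use, suppose that $\kappa=1$ and $\lambda>\Lambda$. Then $\lambda>1$ and $\lambda/\Gamma+q-2>0$. The two lemmas and Proposition 2.1 give, uniformly over models with the same constants,
$$\mathbb P\big[\|U\|_I>\{2\lambda\log(1/h)\}^{1/2}\big]\to0. \tag{S.5}$$

### S.1.3 Proof of Corollary 3.2

The least squares projection has rank $O(M)$, so $\sum_i(\hat\varepsilon_i-\varepsilon_i)^2=O_p(M)$. Hence
$$\sup_{x\in I}\frac1n\sum_i|K_h(X_{i1}-x)|(\hat\varepsilon_i-\varepsilon_i)^2=O_p\Big(\frac M{nh}\Big)=O_p(n^{-c}).$$
By (C4), $\max_i\varepsilon_i^2\le n^{1/2}$ with probability tending to one. The summands
$$n^{-1}K_h(X_{i1}-x)\,\varepsilon_i^2\,\mathbb 1(\varepsilon_i^2\le n^{1/2})$$
are bounded by $Cn^{-1/2}/h\le n^{-c}$. Their sum has variance $O\{(nh)^{-1}\}$ and mean $\sigma_1^2(x)p_1(x)+O(h+n^{-1/2})$. Bernstein's inequality on a grid of polynomial size, together with the Lipschitz property of $K$, shows that the sum is within $O_p(n^{-c})$ of $\sigma_1^2p_1$, uniformly on $I$.

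The same argument applies with $1$ in place of $\varepsilon_i^2$, and shows that the sum with $|K_h|$ in place of $K_h$ is uniformly $O_p(1)$. By the Cauchy–Schwarz inequality,
$$\|\hat p_1-p_1\|_I+\|\hat\sigma_1^2-\sigma_1^2\|_I=O_p(n^{-c}). \tag{S.6}$$
This bound does not use (3.1). Studentization multiplies $\Delta_n$ by $1+O_p(n^{-c})$, which leaves the limit in Theorem 3.1 unchanged. ∎

### S.1.4 Proof of Theorem 4.1

**Part (i).** Let $H=[x-Ch,x+Ch]$. The bound (S.10) in the proof of Lemma S.1, together with (4.2), gives
$$\|Qe_x-P_1e_x\|^2\le Ch+\frac Ch\sum_{E\in\mathcal E}\frac{|E\cap H|^2}{|E|}.$$
The atom $E_0$ contributes $O(h^2)$ to the sum. If $x\ne x_0$, then for small $h$ the interval $H$ meets only a fixed finite set of atoms, so the whole sum is $O(h^2)$. If $x=x_0$, the short atoms contribute at most $\sum_{k\ge1/(Ch)}|D_k|=o(h)$.

In both cases (S.3) yields $\operatorname{Var}Z(x)\to1$. Part (i) follows from Proposition 2.1 and the bias bound in Section S.1.2.

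**Part (ii).** The upper bound is (S.5). If $\Lambda=1$, the lower bound follows from Theorem 3.1. The argument below is valid for every $q<2$ and supplies the remaining case.

Choose $k$ with $2^{-k}\le h/\log n<2^{1-k}$, and put $D=D_k$. Then $|D|=h^{q-1+o(1)}$. For any fixed $R$, there are $N=h^{q-2+o(1)}$ points $x_l$, spaced $4Rh$ apart, with $[x_l-Rh,x_l+Rh]\subset D$.

Let $f=\phi\{(\cdot-x_l)/h\}$, where $\phi$ is a fixed Lipschitz function supported in $[-R,R]$. Then $\int f=O(h)$. Moreover, $Sf-f$ is $O(1/\log n)$ and vanishes outside a set of length $O(h)$. By (4.2), uniformly in $l$,
$$\big\|\mathbb E\{f(X_1)\mid X_2,\dots,X_d\}-\rho f(X_2)\big\|=o(h^{1/2}). \tag{S.7}$$
The same holds with $X_1$ and $X_2$ interchanged.

Apply this with $\phi=K$, and write $e_l=e_{x_l}$. By (S.3), $e_l(X_1)$ and $e_l(X_2)$ are within $o(1)$ of $\mathcal V_1$ and $\mathcal V_2$, respectively. Thus, in norm and uniformly in $l$,
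$$P_2P_1e_l=\rho\,e_l(X_2)+o(1),\qquad Te_l=\rho^2e_l+o(1).$$
Since $(1-T)^{-1}$ is bounded, (S.1) gives
$$\operatorname{Cov}\{Z(x_l),Z(x_{l'})\}=\frac{\mathbb 1(l=l')}{1-\rho^2}+o(1)$$
uniformly in $l$ and $l'$.

For any $\delta\in(0,1)$, the correlations between distinct points are eventually at most $\delta$. By Slepian's inequality, the maximum of the standardized $Z(x_l)$ stochastically dominates $\delta^{1/2}\xi_0+(1-\delta)^{1/2}\max_{1\le l\le N}\xi_l$, where the $\xi_l$ are independent standard normal variables. As $\delta$ is arbitrary,
$$\|Z\|_I\ge\{1-o_p(1)\}\Big\{\frac{2(2-q)\log(1/h)}{1-\rho^2}\Big\}^{1/2}.$$
Proposition 2.1 and the bias bound prove (ii). The coverage statement follows from (S.6) and $B_n/A_n\to1$. ∎

### S.1.5 Proof of Theorem 4.2

We need a form of the optimal recovery duality of Donoho (1994).

**Lemma S.3.** *For every $\delta>0$, there are a compactly supported Lipschitz kernel $K$ with $\int K=1$ and a number $\beta\ge0$ such that $\beta+\nu_0^{1/2}\le\omega_s+\delta$ and*
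$$\Big|\int Kf-f(0)\Big|\le\beta\|f^{(s)}\|_\infty$$
*whenever $f^{(s-1)}$ is Lipschitz.*

For $\lambda>0$, take
$$h=\Big\{\frac{2\lambda\sigma^2\log n}{(2s+1)L^2n}\Big\}^{1/(2s+1)}.$$
Then
$$\frac{nL^2h^{2s+1}}{\sigma^2}\sim2\lambda\log(1/h),\qquad\omega_sLh^s=\lambda^{s/(2s+1)}\psi_n. \tag{S.8}$$

**Part (i).** Let $\lambda>\Lambda$ and take $K$ from Lemma S.3. The smoothing bias is at most $\beta Lh^s$. By (S.5) and (S.8), with probability tending to one uniformly in $p$ and $m$,
$$\|\hat m_1(\cdot;h)-m_1\|_I\le\beta Lh^s+\Big\{\frac{2\lambda\nu_0\sigma^2\log(1/h)}{nh}\Big\}^{1/2}\le\{\omega_s+\delta+o(1)\}Lh^s .$$
Choose $\lambda$ close to $\Lambda$ and $\delta$ small.

**Part (ii).** We follow Korostelev (1993) in using many bumps with unknown signs. Here each bump in $m_1$ is partly hidden by a bump in $m_2$. Fix $\lambda<\Lambda$ and a function $\phi$ supported in $[-R,R]$, with $\|\phi\|_{L^2(\mathbb R)}\le1$, $\|\phi^{(s)}\|_\infty\le1$ and $\phi(0)>0$.

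*The hypotheses.* There are two cases.

- If $\Lambda>1$, take $D$ and the points $x_l$ from Section S.1.4, and put $r=\rho$ and $\gamma=2-q$.
- If $\Lambda=1$, let $D\subset I$ be any interval of length $1/\log n$, place the points in the same way, and put $r=0$ and $\gamma=1$.

In both cases $|D|\to0$, $N=h^{-\gamma+o(1)}$ and $\Lambda=\gamma/(1-r^2)$.

Let $f_l=Lh^s\phi\{(\cdot-x_l)/h\}$. For $\theta\in\{-1,1\}^N$, set $f_\theta=\sum_l\theta_lf_l$ and
$$m_0=(1-r)\int f_\theta,\qquad m_1=f_\theta-\int f_\theta,\qquad m_2=-rm_1,\qquad m_j=0\quad(j\ge3).$$
The supports of the $f_l$ are disjoint, so (C5) holds. The regression function is $\sum_l\theta_lF_l$, where $F_l(\mathbf X)=f_l(X_1)-rf_l(X_2)$. By (S.7) when $r=\rho$, and directly when $r=0$,
$$\mathbb EF_l^2\le\{1-r^2+o(1)\}L^2h^{2s+1}. \tag{S.9}$$

*Decoupling the signs.* Call an observation shared if $r=\rho$ and its first two covariates lie in the supports of different bumps $f_l$ and $f_{l'}$. For such an observation, reveal the two variables
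$$\theta_lf_l(X_{i1})+\varepsilon_i',\qquad-r\theta_{l'}f_{l'}(X_{i2})+\varepsilon_i'',$$
where $\varepsilon_i'$ and $\varepsilon_i''$ are independent $N(0,\sigma^2/2)$ variables with sum $\varepsilon_i$. The revealed variables add up to $Y_i$, so this can only help the statistician.

Each observed variable now involves at most one sign. Given the design, a sufficient statistic consists of independent variables with laws $N(\theta_l\mathcal I_l^{1/2},1)$, where
$$\mathcal I_l=\sigma^{-2}\sum_iF_l(\mathbf X_i)^2\{1+\mathbb 1(i\text{ is shared})\}.$$
On the shared region $p^*=1-\rho$, because distinct supports meet no common atom. Hence $\mathbb E(F_l^2;\text{shared})\le2|D|L^2h^{2s+1}$. By (S.8) and (S.9),
$$\mathbb E\mathcal I_l\le\{2\lambda(1-r^2)+o(1)\}\log(1/h).$$
The summands of $\mathcal I_l$ are $O(h^{2s})$, so $\operatorname{Var}\mathcal I_l\le Ch^{2s}\log n$. Chebyshev's inequality and $N\le C/h$ show that $\mathcal I_l\le\mathbb E\mathcal I_l+1$ for all $l$, with probability tending to one.

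*The signs cannot all be recovered.* Give $\theta$ the uniform prior, and let $\Phi$ be the standard normal distribution function. On the preceding event, any rule recovers $\theta$ with conditional probability at most
$$\prod_l\Phi(\mathcal I_l^{1/2})\le\exp\{-Nh^{\lambda(1-r^2)+o(1)}\}=\exp\{-h^{\lambda(1-r^2)-\gamma+o(1)}\}.$$
This tends to zero because $\lambda(1-r^2)<\gamma$.

Finally, $|\int f_\theta|\le Ch^s|D|$, so $m_1(x_l)=\theta_lLh^s\phi(0)+o(h^s)$ uniformly in $\theta$ and $l$. If $\|\tilde m_1-m_1\|_I\le(1-\eta/2)Lh^s\phi(0)$, the signs of the $\tilde m_1(x_l)$ recover $\theta$. The prior average probability of this event therefore tends to zero. Choosing $\lambda$ close to $\Lambda$ and $\phi(0)$ close to $\omega_s$ proves (ii), by (S.8). ∎

## S.2 Proofs of the auxiliary results

### S.2.1 Proof of Lemma S.1

Let $\tilde e_x$ be the projection of $e_x$ onto $\mathcal S$ in $L^2(p_1)$, so that $P_1e_x=\tilde e_x-\mathbb E\tilde e_x$. This projection acts separately on each of the $M$ subintervals. By (C1), it is bounded in the supremum norm. Since $M^{-1}\le h$,
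$$|\tilde e_x|\le Ch^{-1/2}\mathbb 1_H\quad\text{for any interval }H\supset[x-Ch,x+Ch].$$

For $f\in\mathcal V_1$ and $g=\sum_{j\ge2}g_j\in\mathcal V_2$, the Cauchy–Schwarz inequality and (C2) give
$$\langle f,g\rangle^2\le\sum_{j\ge2}\|\mathbb E(f\mid X_j)\|^2\sum_{j\ge2}\operatorname{Var}g_j\le C_0\|g\|^2\sum_{j\ge2}\|\mathbb E(f\mid X_j)\|^2 .$$
Thus $\|P_2f\|^2\le C_0\sum_{j\ge2}\|\mathbb E(f\mid X_j)\|^2$. Take $f=P_1e_x$. Centering cannot increase an $L^2$ norm, so (S.2) yields
$$\|Qe_x-P_1e_x\|^2\le\frac Ch\sum_{j\ge2}\mathbb E\{\mathbb P(X_1\in H\mid X_j)^2\}. \tag{S.10}$$

Let $H_l\subset J$ be the $Ch$-neighborhood of $I_l$, and fix $t\ge0$. Then
$$\mathbb P(X_1\in H_l\mid X_j=y)\le Cth+\pi_{lj}(y),\qquad\pi_{lj}(y)=\frac1{p_j(y)}\int_{H_l}p_{1j}\,\mathbb 1(p_{1j}>t)\,dx .$$
The quantity $\pi_{lj}$ is a conditional probability, so it is at most one. By Hölder's inequality,
$$\pi_{lj}(y)^2\le\pi_{lj}(y)^q\le Ch^{q-1}\int_{H_l}p_{1j}^q\,\mathbb 1(p_{1j}>t)\,dx .$$
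There are $O(1/h)$ intervals $H_l$, and they have bounded overlap. Summing (S.10) gives
$$\sum_lv_l\le Ct^2+Ch^{q-2}\sum_{j\ge2}\int_J\int_0^1p_{1j}^q\,\mathbb 1(p_{1j}>t)\,dy\,dx .$$
Taking $t=0$ proves the first claim. For the second, multiply by $h^{2-q}$, let $n\to\infty$, and then let $t\to\infty$. ∎

### S.2.2 Proof of Lemma S.2

Let $\zeta$ be a continuous centered Gaussian process with unit variance on an interval, and suppose that the curve $x\mapsto\zeta(x)$ has length $\ell$ in $L^2(\mathbb P)$. The upcrossing bound from Rice's formula (see Davies, 1977) states that
$$\mathbb P(\sup\zeta>t)\le1-\Phi(t)+\frac\ell{2\pi}e^{-t^2/2},\qquad t>0.$$
Both $G$ and $Z$ are $C/h$-Lipschitz in $L^2(\mathbb P)$. Their variances are bounded below, by (S.2) and (S.3). Their standardized curves therefore have bounded length on each cell. If either process has variance at most $v$ on $I_l$, where $v\ge1$, then
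$$\mathbb P\Big(\sup_{I_l}|\cdot|>t_n\Big)\le Ce^{-t_n^2/(2v)}\le Ch^{\lambda/v}. \tag{S.11}$$

Since $\|e_x\|^2\le1/\inf_J\sigma_1^2$, the bounds (S.2) and (S.3) give, for $x\in I_l$,
$$\operatorname{Var}Z(x)\le\Gamma,\qquad\operatorname{sd}\{Z(x)-G(x)\}\le C(v_l^{1/2}+n^{-c}). \tag{S.12}$$
Fix $v_*>1$ with $1/v_*>2-q$, which is possible because $q>1$. By (S.12), there is a fixed $\delta>0$ such that $\operatorname{Var}Z\le v_*$ on every cell with $v_l\le\delta$. We divide the cells into three groups.

1. **Cells with $v_l\le(\log n)^{-3}$.** On their union, $Z-G$ has standard deviation at most $C(\log n)^{-3/2}$. Its covering numbers at radius $u$ are at most $C/(hu)$. Dudley's entropy bound gives $\mathbb E\sup|Z-G|\le C/\log n$ there. Hence $\sup|Z-G|\le\delta_n$ on this union, with probability tending to one.

2. **Cells with $(\log n)^{-3}<v_l\le\delta$.** By Lemma S.1 there are at most $Ch^{q-2}\log^3n$ of them. By (S.11), the probability that $|Z|$ exceeds $t_n$ on one of them is at most $Ch^{q-2+1/v_*}\log^3n=o(1)$.

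3. **Cells with $v_l>\delta$.** There are at most $\delta^{-1}\sum_lv_l$ of them. By (S.11) and (S.12), their total exceedance probability is at most $Ch^{\lambda/\Gamma}\sum_lv_l$.

These three bounds prove the upper inequality.

For the lower inequality, (S.11) shows that $|G|$ exceeds $t_n$ on a cell of the second or third group with probability at most $Ch^{q-1}\log^3n=o(1)$. On the first group, an exceedance of $t_n+\delta_n$ by $|G|$ implies an exceedance of $t_n$ by $|Z|$, outside an event of vanishing probability.

Finally, the upcrossing bound summed over all cells gives $\mathbb P(\|G\|_I>t_n-\delta_n)\le h^{\lambda-1+o(1)}$. This tends to zero when $\lambda>1$. ∎

### S.2.3 Proof of Lemma S.3

For $R\ge1$, put $\|f\|_R=\max\{\|f\|_{L^2[-R,R]},\|f^{(s)}\|_{L^\infty[-R,R]}\}$, and suppose that $\|f\|_R\le1$. Comparing $f$ with its Taylor polynomials on unit intervals bounds $f,\dots,f^{(s-1)}$ by a constant depending only on $s$. In particular, $\omega_s<\infty$.

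Let $\chi$ be smooth and supported in $(-1,1)$, with $0\le\chi\le1=\chi(0)$. Then $f\chi(\cdot/R)$ has $L^2$ norm at most one, and its $s$th derivative is bounded by $1+C/R$. By homogeneity,
$$|f(0)|\le(1+C/R)\,\omega_s\|f\|_R$$
for all $f$. The Hahn–Banach theorem extends the functional $(f,f^{(s)})\mapsto f(0)$ to $L^2\times L^\infty$, equipped with the maximum norm. Thus
$$f(0)=\int K_0f+\mu(f^{(s)}),\qquad\|K_0\|_{L^2}+\|\mu\|\le(1+C/R)\,\omega_s,$$
where $K_0\in L^2[-R,R]$ and $\mu$ is a bounded functional on $L^\infty[-R,R]$. Taking $f=1$ shows that $\int K_0=1$.

Let $\zeta$ be smooth and compactly supported, with unit integral and vanishing moments of orders $1,\dots,s-1$. Put $K=K_0*t^{-1}\zeta(\cdot/t)$. Then $K\to K_0$ in $L^2$ as $t\to0$, and $|\int(K-K_0)f|\le C_Rt^s\|f^{(s)}\|_\infty$. Set $\beta=\|\mu\|+C_Rt^s$, and choose first $R$ large and then $t$ small. ∎

### S.2.4 Proof of Remark 2

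Put $g=(q'-1)/(2-q')$. Let $\zeta\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\zeta(\cdot-k)=1$. For $k\ge k_0$, define
$$\chi_k^\pm(x)=\zeta(|x-x_0|^{-1/g}-k)\,\mathbb 1\{\pm(x-x_0)>0\}.$$
Together with one further smooth function that vanishes near $x_0$, these form a partition of unity on $[0,1]\setminus\{x_0\}$. Summing over its members $\chi$, set
$$p(\mathbf x)=1-\rho+\rho\sum_\chi\frac{\chi(x_1)\chi(x_2)}{\int\chi}.$$
The sum is locally finite away from $(x_1,x_2)=(x_0,x_0)$, so $p_{12}$ is smooth except at that point. The marginals are uniform. Equation (4.2) holds with a doubly stochastic operator $S$, which gives (C2).

The support of $\chi_k^\pm$ has length of order $k^{-1/(2-q')}$. By Jensen's inequality,
$$\int p^q\le1-\rho+\rho\sum_\chi\Big(\int\chi\Big)^{2-q}\le1+C\sum_{k\ge k_0}k^{-(2-q)/(2-q')}\le2$$
for large $k_0$. Hence $p\in\mathcal P$.

Let $D=(x_0,\,x_0+c(h/\log n)^{q'-1})$ with $c$ small. Every member of the partition whose support meets $D$ has support of length at most $h/\log n$. Therefore (S.7) holds, $p=1-\rho$ on the shared region, and $D$ accommodates $N=h^{q'-2+o(1)}$ bumps. Apart from uniform marginals, these are the only properties of $p^*$ used in the proof of Theorem 4.2(ii). That proof now applies with $\gamma=2-q'$. ∎
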